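# Optimal Binary Multidimensional Scaling Misranks Neighbors in the Long-Code Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary multidimensional scaling (BMDS) fits binary codes to the Gram matrix of normalized data without restricting the hash function. We ask whether its global minimizers rank the database correctly as the numbers of samples and bits grow. Random hyperplanes do. For independent samples from an almost everywhere positive density on the sphere, in any fixed dimension, we prove that optimal BMDS codes do so if and only if the density is uniform after antipodal points are identified. In that case their Hamming similarity converges to that of random hyperplanes. We also determine what is lost in two models. On an explicit family of products of two spheres, the limit is exactly independent of the second factor, which can carry a share of the variance arbitrarily close to $1-2/\pi$. For normalized Gaussian data of growing effective dimension, the limit soft-thresholds the covariance spectrum. This gives formulas for the ranking error and precision, with a sharp worst case. Applying the arcsine to the target matrix restores consistency.**

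***Index Terms*—Hashing, multidimensional scaling, nearest neighbor search, cut polytope, consistency.**

## I. Introduction

Hashing speeds up nearest neighbor search by replacing feature vectors with binary codes and ranking them by Hamming distance. The code length controls the accuracy. With random hyperplanes [5], the Hamming ranking approaches the Euclidean ranking of normalized data as bits are added.

Learned codes are meant to reach good accuracy with fewer bits. Huang and Lin [1] fit the inner products of the codes to those of the features, and they leave the form of the hash map free. Their experiments, with 32 to 96 bits, show a large advantage over random hyperplanes. Since the hash map is unrestricted, one might expect that enough bits and an exact solver would give perfect retrieval.

In this paper we show that this expectation fails, and that the cause is the objective itself. The main contributions are as follows.

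- For data with an almost everywhere positive density $p$ on the sphere, optimal codes rank consistently if and only if $p(x)+p(-x)$ is constant (Theorem 1). For every other such density, random hyperplanes eventually misorder fewer triples than the global optimum of BMDS.
- We solve the long-code problem exactly for a family of products of two spheres. The limit ignores the weaker factor, and the limiting top-$q$ precision tends to zero with $q$ (Theorem 2).
- For normalized Gaussian data of growing effective dimension, the limit lowers all covariance eigenvalues by a common amount, truncating at zero, until their sum is $2/\pi$ of the total. We compute the resulting ranking error and its worst case (Theorem 3).

These results concern codes with minimal or nearly minimal objective value, with database points as queries. They do not address a particular solver or out-of-sample rule, and they do not conflict with the advantage of BMDS at short lengths.

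## II. Related Work

The objective of [1] comes from binary reconstructive embedding [2], and variants appear in [3], [4]. The closest analysis is by Cakir, He and Sclaroff [6]. They observe that some affinity matrices cannot be fitted exactly with unweighted bits, and they remove the residual by weighting the bits. A nonzero residual does not imply a wrong ranking, since a monotone distortion is harmless. Indeed, uniform data have a nonzero residual and a correct limiting ranking. Experiments have long shown random codes catching up with learned ones at large lengths [7], [8]. We know of no earlier characterization of when the *optimal* code ranks consistently.

The long-code problem is a projection onto a cut polytope. Invariant cut kernels on spheres have been studied for Max-Cut [9], [10], where hyperplane rounding can be improved in dimensions two and three [9] and, with triangle inequalities, in every fixed dimension [11]. For least squares on the uniform sphere, we find that it cannot be improved in any dimension. Bilyk and Lacey [12] study hyperplane codes whose target is the geodesic distance.

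We use the classical fact that halfspaces maximize the linear part of a bounded function, which is also behind the constants in [13]. A water-filling rule appears in [14] for a different problem, reconstruction by autoencoders with linear sign encoders.

## III. Background

Let $\mu$ be a probability measure on $S^{m-1}$, $m\ge2$, and let $X=[x_1,\dots,x_n]$ consist of independent samples from $\mu$. For $Y\in\{-1,1\}^{d\times n}$, put $K_Y=Y^TY/d$. Up to normalization, the objective of [1] is

$$\mathcal L(Y)=\|K_Y-G\|_n^2,\qquad G(x,x')=x^Tx',\tag{1}$$

where $\|\cdot\|_n^2$ is the mean square over the $n^2$ pairs of samples. A code is *$\eta$-optimal* if $\mathcal L(Y)\le\min\mathcal L+\eta$, for a deterministic $\eta\ge0$.

We use two measures of retrieval quality. Both are averaged over the sample, and ties may be broken arbitrarily.

- The *inversion rate* $\mathcal I(Y)$ is the probability, for independent uniform indices $i,j,j'$, that the Euclidean and Hamming distances from point $i$ order $j$ and $j'$ differently.
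- For $0<q<1$, the *precision* $\mathcal P_q(Y)$ is the fraction of the $\lceil qn\rceil$ Euclidean nearest neighbors of a random database point that are among its $\lceil qn\rceil$ Hamming nearest neighbors.

Let $\mathcal F$ be the set of measurable functions $f:S^{m-1}\to[-1,1]$, modulo null sets. In the weak topology of $L^2(\mu)$ it is compact and metrizable, and $f\mapsto f\otimes f$ is weakly continuous. The *cut kernels*

$$\mathcal C=\Big\{\int f\otimes f\,d\nu(f):\ \nu\text{ a probability measure on }\mathcal F\Big\}$$

therefore form a closed convex subset of $L^2(\mu\times\mu)$. Let $K_\mu$ be the point of $\mathcal C$ nearest to $G$. We identify kernels with their integral operators.

*Lemma 1:* A kernel $K=\int f\otimes f\,d\nu$ is the point of $\mathcal C$ nearest to a symmetric kernel $T$ if and only if every $f\in\operatorname{supp}\nu$ maximizes $Q(f)=\langle f,(T-K)f\rangle$ over $\mathcal F$. Every maximizer satisfies

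$$f\cdot(T-K)f=|(T-K)f|\quad\text{a.e.}\tag{2}$$

*Proof:* The variational inequality for the projection reads $\max Q\le\int Q\,d\nu$, and $Q$ is continuous. For (2), differentiate $Q$ along the segment from $f$ to $\operatorname{sgn}((T-K)f)$. □

Let $\sigma$ be the uniform probability measure on the sphere, and let $h_a(x)=\operatorname{sgn}(a^Tx)$. Random hyperplanes give the kernel [5], [15]

$$K_*=\int h_a\otimes h_a\,d\sigma(a)=A(G),\qquad A(t)=\tfrac2\pi\arcsin t .$$

With $d$ independent hyperplanes, $E\|K_Y-K_*\|_n^2\le1/d$. Since $A$ is strictly increasing, their inversion rate tends to zero as $n,d\to\infty$ whenever $\mu$ has a density.

We write $W_j=\int_0^{\pi/2}\cos^j\theta\,d\theta$, and $c_k=E|u_1|$ for $u$ uniform on $S^{k-1}$. The letter $C$ denotes absolute constants.

## IV. The Long-Code Limit

The proofs for this section are in the appendices.

### A. Convergence of Optimal Codes

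The kernel $K_\mu$ describes the finite problem, however $n$ and $d$ are related.

*Lemma 2:* Let $\Lambda$ be the largest eigenvalue of $E[xx^T]$. Every $\eta$-optimal code satisfies

$$E\|K_Y-K_\mu\|_n^2\le\eta+\frac1d+C\Big(\sqrt{\frac\Lambda n}+\frac1n\Big).\tag{3}$$

### B. Uniform Data

Maximizing $Q$ is in general a Max-Cut problem. Under rotational symmetry, however, the first-order condition (2) is also sufficient, apart from a degenerate case.

*Lemma 3:* Let $\mu=\sigma$, let $K\in\mathcal C$ be invariant under the orthogonal group, and let $R=sG-K$ with $s>0$. If $f_0\in\mathcal F$ satisfies $f_0\cdot Rf_0=|Rf_0|$ a.e. and $Rf_0\ne0$, then $f_0$ maximizes $\langle f,Rf\rangle$ over $\mathcal F$.

This lets us solve the uniform case with an exact threshold on the scale of the target.

*Lemma 4:* For the uniform measure on $S^{k-1}$, $k\ge2$, and $s>0$, the cut kernel nearest to $sG$ is $K_*$ if and only if

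$$s\ge s_k:=\frac{2W_{k-2}}{\pi W_{k-1}}.\tag{4}$$

Moreover, $s_k\le1$, so $K_\sigma=K_*$ in every dimension.

The first values are $s_2=1$, $s_3=8/\pi^2$ and $s_4=3/4$, and $s_k\to2/\pi$.

### C. Consistency of the Ranking

*Theorem 1:* Fix $m\ge2$ and $\mu=p\,\sigma$ with $p>0$ a.e. Let $n,d\to\infty$, and let $Y$ be $\eta$-optimal with $\eta\to0$. The following are equivalent:

- (a) $\mathcal I(Y)\to0$.
- (b) $K_\mu(x,x')$ is a.e. a function of $x^Tx'$.
- (c) $K_\mu=K_*$.
- (d) $p(x)+p(-x)=2$ a.e.

If they fail, then $\liminf\mathcal I(Y)\ge\iota(\mu)$ for a constant $\iota(\mu)>0$ depending only on $\mu$.

Thus, for these densities, BMDS is consistent only when its limit is the kernel of data-independent hashing. An isotropic covariance is not enough, because (d) constrains every even moment.

### D. Features That Are Discarded Exactly

Next we consider data made of a strong and a weak block of features.

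*Theorem 2:* Let $k\ge3$, $l\ge2$ and $0<s<1$. Let $\mu$ be the law of $x=(\sqrt s\,u,\sqrt{1-s}\,v)$, with $u,v$ independent and uniform on $S^{k-1}$ and $S^{l-1}$. If

$$(s-s_k)\,c_k^2\ge(1-s)\,c_l^2,\tag{5}$$

then

$$K_\mu(x,x')=\tfrac2\pi\arcsin(u^Tu').\tag{6}$$

In this case, $\eta$-optimal codes with $n,d\to\infty$ and $\eta\to0$ satisfy

$$\lim\mathcal P_q(Y)\le B\,q^{(l-1)/(k+l-2)},\tag{7}$$

where $B$ depends only on $k,l,s$. Conversely, (6) fails if $(s-s_{k+1})c_k^2<(1-s)c_l^2$.

Taking $k$ large and then $l$ large in (5), the discarded share $1-s$ of the variance can be made arbitrarily close to $1-2/\pi\approx36\%$.

### E. Gaussian Data

Let $g$ be standard Gaussian and let $\mu$ be the law of $x=z/|z|$, where $z_j=\sqrt{\lambda_j}\,g_j$, $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\sum_j\lambda_j=1$. Put $\epsilon=|\lambda|$, the Euclidean norm, so that $\epsilon^{-2}$ is the effective dimension. Define $\tau>0$, $\kappa$ and $\rho$ by

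$$\kappa_j=(\lambda_j-\tau)_+,\qquad\sum_j\kappa_j=\frac2\pi,\qquad\rho=\frac{\lambda^T\kappa}{|\lambda||\kappa|}.\tag{8}$$

*Theorem 3:* For these data the following hold.

(i) We have $|\kappa|\ge2\epsilon/\pi$ and

$$\Big\|K_\mu-\sum_j\kappa_jg_jg_j'\Big\|_{L^2}\le C\epsilon^{3/2}.$$

(ii) Consider any sequence of problems with $\lambda_1/\epsilon\to0$, $d\epsilon^2\to\infty$, $n\epsilon^4/\lambda_1\to\infty$ and $\eta/\epsilon^2\to0$. For $\eta$-optimal codes and fixed $q$,

$$\mathcal I(Y)=\frac{\arccos\rho}{\pi}+o(1),\qquad\mathcal P_q(Y)=P(N_2>z_q\mid N_1>z_q)+o(1).\tag{9}$$

Here $N_1,N_2$ are standard normal with correlation $\rho$, and $P(N_1>z_q)=q$. Along the same sequence, random hyperplanes have $\mathcal I\to0$ and $\mathcal P_q\to1$.

(iii) We have $\rho=1$ if and only if the nonzero $\lambda_j$ are all equal. Always $\rho\ge2\sqrt{2\pi}/(\pi+2)$, and this bound is asymptotically attained in the regime of (ii).

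If all eigenvalues are of order $1/m$, then (ii) applies to exact minimizers as soon as $m$, $d/m$ and $n/m$ tend to infinity.

### F. A Consistent Objective

Replace the target $X^TX$ by its entrywise image $A(X^TX)$, which is the angular target of [12]. Random hyperplanes show that the minimum of the new objective is at most $1/d$. Any codes whose new objective value tends to zero therefore have $\mathcal I\to0$, for every fixed $\mu$ with a density. This observation is elementary. Theorem 1 shows that the original target lacks this guarantee.

## V. Examples

The following values come from the theorems, not from simulation.

*Two blocks in $\mathbb R^8$.* For $k=l=4$, condition (5) reads $s\ge7/8$. The limit then ignores four of the eight coordinates, and the limiting precision is $O(\sqrt q)$.

*The worst Gaussian spectrum.* Take two eigenvalue levels in the ratio $2\pi/(\pi-2)$, with the lower level carrying the share $(\pi-2)/(\pi+2)\approx22\%$ of the variance. The lower level is discarded entirely. By (9), the limiting inversion rate is

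$$\frac1\pi\arcsin\frac{\pi-2}{\pi+2}\approx7.1\%.$$

The precision in (9) equals

$$1-\frac1{2\pi q}\int_0^{\arccos\rho}e^{-z_q^2/(1+\cos t)}\,dt.$$

At the 1% ground-truth level used in [1], this is about $0.76$, while random hyperplanes reach $1$.

## VI. Conclusion

For positive densities, optimal BMDS codes recover the Euclidean ranking in the long-code limit only when the data are uniform up to sign. The two solved models show why. The linear part of a binary code can reproduce only about $2/\pi$ of the variance of such data in high dimension, and least squares spends this budget on the strong directions. Adding bits does not change the allocation, but changing the target does.

## Appendix A: Proof of Lemma 2

Write $K=K_\mu=\int f\otimes f\,d\nu$. Choose a jointly measurable version of $(f,x)\mapsto f(x)$ with values in $[-1,1]$. Then $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$, where $\Phi(x)$ lies in the unit ball of $L^2(\nu)$. By Lemma 1,

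$$Q^*:=\max_{f\in\mathcal F}\big(|E[fx]|^2-|E[f\Phi]|^2\big)=\langle G-K,K\rangle\in[0,1].$$

We first apply Maurey's sampling argument. Generate each row of a code independently, by drawing $f\sim\nu$ and then independent signs with means $f(x_i)$. The off-diagonal entries of its kernel have mean $K(x_i,x_j)$ and variance at most $1/d$. The diagonal entries agree with $G$. Hence $\min\mathcal L\le\|K-G\|_n^2+1/d$. Expanding $\mathcal L(Y)$ around $K$ gives

$$\|K_Y-K\|_n^2\le\eta+\frac1d+2\big(Q_n^*-\langle G-K,K\rangle_n\big),\tag{10}$$

where

$$Q_n^*=\max_{y\in[-1,1]^n}\Big(\Big|\frac1n\sum_iy_ix_i\Big|^2-\Big|\frac1n\sum_iy_i\Phi(x_i)\Big|^2\Big).$$

The diagonal terms of $\langle G-K,K\rangle_n$ are nonnegative, so its expectation is at least $Q^*-1/n$.

It remains to bound $Q_n^*$. Put $\Xi=(x,\Phi(x))$. The closed convex set $Z=\{E[f\Xi]:f\in\mathcal F\}$ has support function $\theta\mapsto E|\langle\theta,\Xi\rangle|$. By separation, every point $\frac1n\sum_i y_i\Xi_i$ is within distance

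$$\delta=\sup_{|\theta|\le1}\Big(\frac1n\sum_i|\langle\theta,\Xi_i\rangle|-E|\langle\theta,\Xi\rangle|\Big)$$

of $Z$. Symmetrization and contraction [16, Lemma 6.3 and Theorem 4.12] give, with independent random signs $\varepsilon_i$,

$$E\delta^2\le16\,E\Big|\frac1n\sum_i\varepsilon_i\Xi_i\Big|^2\le\frac{32}n.$$

Let $(a_n,b_n)$ be a point attaining $Q_n^*$, and let $(a,b)\in Z$ be within $\delta$ of it. Then $|a|\le\sqrt\Lambda$. Since $Q_n^*\ge0$, also $|b_n|\le|a_n|\le\sqrt\Lambda+\delta$. Therefore

$$Q_n^*\le|a|^2-|b|^2+4\sqrt\Lambda\,\delta+4\delta^2\le Q^*+4\sqrt\Lambda\,\delta+4\delta^2.$$

Taking expectations in (10) proves (3). □

We record two consequences for fixed $\mu$, as $n,d\to\infty$ and $\eta\to0$. For independent $x,x',x''\sim\mu$, let $\Delta_G=G(x,x')-G(x,x'')$, and define $\Delta_K$ likewise from $K_\mu$. By (3), the corresponding sample differences converge in law to $(\Delta_G,\Delta_K)$. Hence

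$$P(\Delta_G\Delta_K<0)\le\liminf\mathcal I\le\limsup\mathcal I\le P(\Delta_G\Delta_K\le0).\tag{11}$$

Next, for a random query $i$, the empirical law over $j$ of the pair $(G_{ij},(K_Y)_{ij})$ approaches, in probability, the conditional law of $(G(x_i,x'),K_\mu(x_i,x'))$ given $x_i$. Suppose the limit does not depend on the query and has continuous marginals. Then $\mathcal P_q$ tends to the probability that the second coordinate exceeds its upper $q$-quantile, given that the first does.

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3:* We use the reverse Cauchy–Schwarz (Aczél) argument for quadratic forms with one positive direction. We have

$$Q(f)=\langle f,Rf\rangle=s|E[fx]|^2-\langle f,Kf\rangle,\qquad K\succeq0.$$

Since $Q(f_0)=\|Rf_0\|_1>0$, the vector $E[f_0x]$ is nonzero. Given $f\in\mathcal F$, rotate it so that $E[fx]=\beta E[f_0x]$ for a scalar $\beta$. This leaves $Q(f)$ unchanged.

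Now $Q(f-\beta f_0)\le0$, so the $2\times2$ Gram matrix of $f,f_0$ under $Q$ is not positive definite. As $Q(f_0)>0$, its determinant is nonpositive. Thus

$$Q(f)Q(f_0)\le\langle f,Rf_0\rangle^2\le\|Rf_0\|_1^2=Q(f_0)^2.\qquad\square$$

*Proof of Lemma 4:* Let $h=h_{e_1}$. The function $\Psi=(sG-K_*)h$ is an odd function of the first coordinate. At $x=(\sin\theta,\cos\theta,0,\dots,0)$, with $0\le\theta\le\pi/2$, write it as $sc_k\sin\theta-J(\theta)$.

For uniform $x'$, put $(x_1',x_2')=r(\sin\varphi,\cos\varphi)$. The angle $\varphi$ is uniform and independent of $r$. Since $A$ is odd,

$$J(\theta)=\frac1\pi E\int_0^\pi A(r\cos(\varphi-\theta))\,d\varphi,\qquad J(0)=0,\qquad J'(\theta)=\frac2\pi EA(r\cos\theta).$$

Strict convexity of $A$ on $[0,1]$ gives $J'(\theta)<J'(0)\cos\theta$ for $0<\theta<\pi/2$. Hence $J(\theta)<J'(0)\sin\theta$ for $0<\theta\le\pi/2$.

From $P(r>\sin\phi)=\cos^{k-2}\phi$ we obtain $Er=W_{k-1}$ and $E\arcsin r=W_{k-2}$. Therefore

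$$c_k=\tfrac2\pi W_{k-1},\qquad J'(0)=s_kc_k,\qquad s_k=EA(r)/Er\le1.$$

If $s\ge s_k$, then $\Psi$ has the sign of $h$ and is nonzero. By Lemma 3, all hemispheres $h_a$ are maximizers, and Lemma 1 shows that $K_*$ is the nearest point. If $s<s_k$, then $\Psi<0$ for small $\theta>0$, which violates (2). □

The identity $kW_kW_{k-1}=\pi/2$ also gives $s_{k+1}=kc_k^2$.

## Appendix C: Proof of Theorem 1

Write $K=K_\mu$, $R=G-K$ and $\iota(\mu)=P(\Delta_G\Delta_K<0)$. Since $\mu$ and $\sigma$ have the same null sets, they define the same $\mathcal F$, with the same topology, and the same $\mathcal C$. In this appendix all operators and inner products refer to $\sigma$. The form in Lemma 1 is then $Q_\mu(f)=\langle pf,R(pf)\rangle$.

By (11), (c) implies (a), and (a) implies $\iota(\mu)=0$. The following four steps complete the proof.

*Step 1: $\iota(\mu)=0$ implies (b).* For a.e. $x$, the inequality $x^Tx'>x^Tx''$ implies $K(x,x')\ge K(x,x'')$ for a.e. $(x',x'')$. Let $\phi_x(t)$ be the essential supremum of $K(x,x'')$ over $x^Tx''<t$. For a.e. $x'$, with $t=x^Tx'$,

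$$\phi_x(t)\le K(x,x')\le\phi_x(t')\quad\text{for all rational }t'>t.$$

A monotone function has countably many jumps, so $K(x,x')=\phi_x(x^Tx')$ a.e. Taking a conditional expectation given $(x,x^Tx')$ provides a jointly measurable version of $\phi$.

Since $K$ is symmetric, for a.e. $t$ we have $\phi_x(t)=\phi_{x'}(t)$ for a.e. pair with $x^Tx'=t$. Thus $x\mapsto\phi_x(t)$ is fixed by the operator that averages over $\{x':x^Tx'=t\}$. On spherical harmonics of degree $j$, this operator has eigenvalue $P_j(t)$, the normalized Gegenbauer polynomial. Outside a countable set of $t$, we have $P_j(t)\ne1$ for all $j\ge1$. Hence $\phi_x(t)$ does not depend on $x$.

*Step 2: (b) implies (c).* The kernel $K$ is invariant under the orthogonal group $O(m)$. Averaging over the group, we may represent it by an invariant measure $\nu$, whose support is then invariant too.

Fix $f\in\operatorname{supp}\nu$. Every rotation of $f$ maximizes $Q_\mu$ and so satisfies (2). Rotating back, we get

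$$f\cdot R(p_Uf)=|R(p_Uf)|\quad\text{a.e., for each }U\in O(m),$$

where $p_U=p\circ U$. The Haar average of $p_U$ is $1$. Integrating over $U$ gives $f\cdot Rf\ge|Rf|$, and therefore

$$f\cdot Rf=|Rf|\quad\text{a.e.}\tag{12}$$

The density has disappeared from the first-order condition.

We claim that $Rf\ne0$. By invariance, $K$ acts on linear functions as the scalar

$$\int|E_\sigma[f'x]|^2\,d\nu(f')\le c_m^2<\frac1m.$$

The operator $G$ acts as $1/m$ on linear functions and as zero on their orthogonal complement. Thus $R$ is a positive scalar on linear functions.

Suppose $Rf=0$. Then $f$ has no linear part, so $Kf=Gf=0$ and $\int\langle f,f'\rangle^2d\nu(f')=0$. The integrand is continuous and $f\in\operatorname{supp}\nu$, which forces $f=0$. Consequently $\max Q_\mu=0$, and by scaling, $Q_\mu\le0$ on all bounded functions. Let $\ell$ be a nonzero linear function, apply this to $\ell\,\mathbf 1_{\{p>1/N\}}/p$, and let $N\to\infty$. We obtain $\langle\ell,R\ell\rangle\le0$, a contradiction.

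By (12) and Lemma 3, every $f\in\operatorname{supp}\nu$ maximizes $\langle f,Rf\rangle$. Lemma 1 gives $K=K_\sigma$, and Lemma 4 gives $K=K_*$.

*Step 3: (c) implies (d).* Now $R(x,x')=t-A(t)$ with $t=x^Tx'$. By Lemma 1, $h_a\cdot R(ph_a)\ge0$ for every unit vector $a$. The function $R(ph_a)$ is continuous, so it vanishes on $a^\perp$:

$$\int(t-A(t))\operatorname{sgn}(a^Tx')\,d\mu(x')=0\qquad\text{whenever }a\perp x.$$

Fix $x$, multiply by $a$, and average over unit vectors $a\perp x$. The average of $a\operatorname{sgn}(a^Tx')$ is $c_{m-1}(x'-tx)/\sqrt{1-t^2}$. Hence

$$\int F'(t)\,(x'-tx)\,d\mu(x')=0,\qquad F(t):=\int_0^t\frac{y-A(y)}{\sqrt{1-y^2}}\,dy.$$

Here $F'$ extends continuously to $[-1,1]$. The displayed integral is the spherical gradient of $x\mapsto\int F(x^Tx')\,d\mu(x')$, so that function is constant. It is also constant with $\sigma$ in place of $\mu$. Thus $\iint F(x^Tx')\,d\omega(x)\,d\omega(x')=0$ for $\omega=\mu-\sigma$.

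The standard expansions

$$\frac1{\sqrt{1-t^2}}=\frac2\pi\sum_{j\ge0}W_{2j}t^{2j},\qquad\frac{\arcsin t}{\sqrt{1-t^2}}=\sum_{j\ge0}W_{2j+1}t^{2j+1}$$

give

$$F(t)=\frac2\pi\sum_{j\ge0}\frac{W_{2j}-W_{2j+1}}{2j+2}\,t^{2j+2}.$$

All coefficients are positive, because $W_j$ is strictly decreasing. They are summable, because $F$ is bounded. It follows that

$$\sum_{j\ge0}\frac{W_{2j}-W_{2j+1}}{2j+2}\,\Big|\int x^{\otimes(2j+2)}\,d\omega\Big|^2=0.$$

So $\mu$ and $\sigma$ have the same even moments, which is (d).

*Step 4: (d) implies (c).* The kernel $G-K_*$ is odd in each variable, so $\langle pf,(G-K_*)(pf)\rangle$ depends only on the odd part of $pf$. Under (d), this odd part belongs to $\mathcal F$, and it equals $h_a$ when $f=h_a$. By Lemmas 4 and 1, every $h_a$ is therefore a maximizer. Lemma 1 gives $K_\mu=K_*$. □

## Appendix D: Proof of Theorem 2

Let $Q$ be the form of Lemma 1 for the candidate (6), and put $\bar f(u)=E_vf(u,v)$. Then

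$$Q(f)=\langle\bar f,(s_kG-K_*)\bar f\rangle_{S^{k-1}}+(s-s_k)|E[fu]|^2+(1-s)|E[fv]|^2.\tag{13}$$

By Lemmas 4 and 1, the hemispheres $h_a(u)$ maximize the first term. For the other two terms we show that

$$\frac{|E[fu]|^2}{c_k^2}+\frac{|E[fv]|^2}{c_l^2}\le1.\tag{14}$$

Write a standard Gaussian vector of $\mathbb R^{k+l}$ as $g=(\chi u,\chi'v)$, with radii independent of $u,v$. Since $c_kE\chi=c_lE\chi'=\sqrt{2/\pi}$,

$$(u/c_k,\ v/c_l)=\sqrt{\pi/2}\;E[g\mid u,v].$$

For a unit vector $\theta$, it follows that $E[f\,\theta^T(u/c_k,v/c_l)]\le\sqrt{\pi/2}\,E|\theta^Tg|=1$. This proves (14).

Under (5), inequality (14) bounds the last two terms of (13) by $(s-s_k)c_k^2$. The hemispheres $h_a(u)$ attain this bound. They therefore maximize $Q$, and Lemma 1 proves (6).

For the converse, $Q(\operatorname{sgn}v_1)=(1-s)c_l^2$. The linear part of $h_a$ has squared norm $kc_k^2=s_{k+1}$, and $K_*\succeq0$ has eigenvalue $c_k^2$ on linear functions. Hence $Q(h_a)\le(s-s_{k+1})c_k^2$. If this is less than $(1-s)c_l^2$, then $h_a$ is not a maximizer, and (6) fails.

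For (7), let $T=u^Tu'$ and $T'=v^Tv'$. They are independent, and their laws do not depend on the query. Choose $\xi\in(0,2)$ with $P(sT+(1-s)T'\ge1-\xi)=q$. Spherical cap estimates give

$$q\ge P(1-T\le\xi)\,P(1-T'\le\xi)\ge B_1\xi^{(k+l-2)/2}.$$

By Appendix A and (6), the limiting precision is the probability of being a true neighbor, conditioned on an event of probability $q$ that involves only $T$. Every true neighbor has $1-T'\le\xi/(1-s)$. The limiting precision is therefore at most

$$P\big(1-T'\le\xi/(1-s)\big)\le B_2\xi^{(l-1)/2}.$$

Here $B_1,B_2>0$ depend only on $k,l,s$. Combining the two bounds gives (7). □

## Appendix E: Proof of Theorem 3

Put $w=2/\pi$, and regard all kernels as functions of $(g,g')$. For a vector $b$, let $L_b=\sum_jb_jg_jg_j'$, so that $\|L_b\|_2=|b|$.

For a probability vector $b$, let $N^2=\sum_jb_jg_j^2$, define $N'$ likewise, and put $G_b=L_b/(NN')$. Then $G=G_\lambda$. We first show that

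$$\|G_b-L_b\|_2+\|A(G_b)-wL_b\|_2\le C|b|^2.\tag{15}$$

Let $D=|1-NN'|\le|1-N^2N'^2|$. The polynomial $1-N^2N'^2$ has mean zero and variance $(1+2|b|^2)^2-1\le8|b|^2$. A Gaussian polynomial $P$ of degree $r$ satisfies $\|P\|_4\le3^{r/2}\|P\|_2$ [17, Theorem 5.10]. Hence $\|D\|_4+\|L_b\|_4\le C|b|$.

Now $|G_b-L_b|=|G_b|D$, and so $|G_b|\le|L_b|+D$. Together with $|A(t)-wt|\le t^2$, this proves (15).

*Part (i).* For $K=\int f\otimes f\,d\nu\in\mathcal C$, the coefficients $k_j=\langle K,g_jg_j'\rangle=\int(E[fg_j])^2d\nu$ satisfy

$$k_j\ge0,\qquad\sum_jk_j\le(E|g_1|)^2=w.\tag{16}$$

Let $\mathcal C'\supset\mathcal C$ be the closed convex set of all $L^2$ kernels satisfying (16). Its point nearest to $L_\lambda$ is $L_\kappa$, because every such coefficient vector $k$ has

$$(\lambda-\kappa)^Tk\le\tau w=(\lambda-\kappa)^T\kappa.$$

Comparison with $L_{w\lambda}\in\mathcal C'$ gives $|\lambda-\kappa|\le(1-w)\epsilon$. Thus $w\epsilon\le|\kappa|\le\epsilon$.

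The kernel $K'=A(G_{\kappa/w})$ comes from random hyperplanes applied to a linear image of $x$, so it lies in $\mathcal C$. By (15), $\|K'-L_\kappa\|_2\le C\epsilon^2$. Let $\tilde K$ be the point of $\mathcal C$ nearest to $L_\lambda$. Since $\tilde K\in\mathcal C'$,

$$\begin{aligned}\|\tilde K-L_\kappa\|_2^2&\le\|\tilde K-L_\lambda\|_2^2-\|L_\kappa-L_\lambda\|_2^2\\&\le\|K'-L_\lambda\|_2^2-\|L_\kappa-L_\lambda\|_2^2\le C\epsilon^3.\end{aligned}$$

Projection onto $\mathcal C$ is nonexpansive, so $\|K_\mu-\tilde K\|_2\le\|G-L_\lambda\|_2\le C\epsilon^2$. This proves (i).

*Part (ii).* Since $\epsilon^2\le\lambda_1$, the hypotheses imply $\epsilon\to0$ and $n\epsilon^2\to\infty$. Chebyshev's inequality gives

$$\Lambda\le4\lambda_1+P(|z|^2<1/4)\le8\lambda_1.$$

The right side of (3) is therefore $o(\epsilon^2)$. By (i) and (15), for a random pair of indices,

$$\big(G/\epsilon,\ K_Y/|\kappa|\big)-\big(L_\lambda/\epsilon,\ L_\kappa/|\kappa|\big)\to0\quad\text{in probability.}$$

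Given the query $g$, the second pair is exactly centered Gaussian. Its conditional variances and covariance are

$$\frac{\sum_j\lambda_j^2g_j^2}{\epsilon^2},\qquad\frac{\sum_j\kappa_j^2g_j^2}{|\kappa|^2},\qquad\frac{\sum_j\lambda_j\kappa_jg_j^2}{\epsilon|\kappa|}.$$

These have means $1,1,\rho$ and variances $O(\lambda_1^2/\epsilon^2)\to0$.

Pass to a subsequence along which $\rho$ converges. The empirical law of the normalized pairs for a random query then converges, in probability, to that of $(N_1,N_2)$. The precision formula follows as in Appendix A. The differences between two candidates are asymptotically normal with the same correlation, and Sheppard's formula gives the probability $\arccos(\rho)/\pi$ of opposite signs.

For random hyperplanes, (15) and the variance bound $1/d$ show that $(K_Y-wL_\lambda)/\epsilon\to0$ in probability. The same argument applies with correlation $1$.

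*Part (iii).* We have $\rho=1$ exactly when $\kappa=w\lambda$. This means that every nonzero $\lambda_j$ equals $\tau/(1-w)$.

For the lower bound, put $r=\lambda-\kappa$ and $\zeta=\lambda^T\kappa/\tau$. Then

$$\kappa^Tr=\tau w,\qquad|r|^2\le\tau(1-w),\qquad|\kappa|^2=\tau(\zeta-w).$$

Therefore

$$\rho^{-2}-1=\frac{|\kappa|^2|r|^2-\tau^2w^2}{\tau^2\zeta^2}\le\frac{(1-w)\zeta-w}{\zeta^2}\le\frac{(1-w)^2}{4w}.$$

This gives $\rho\ge2\sqrt w/(1+w)=2\sqrt{2\pi}/(\pi+2)$.

Equality holds for a spectrum with levels $\tau$ and $2\tau/(1-w)$ whose lower level has total mass $(1-w)/(1+w)$. Integer multiplicities approximate this spectrum as $m\to\infty$, with all eigenvalues of order $1/m$. □
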